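# THE LEAST BOUND OF A NEARLY UNBIASED ESTIMATING FUNCTION FOR A NORMAL MEAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded function of a normal vector with known covariance cannot be unbiased for the mean on an open set. This article determines how large the standardized bound must be for the function to be nearly unbiased. For unbiasedness to order $r$ at a point in dimension $p$, the least bound is within 3 of $\sqrt{k}+\sqrt{p+k}$, where $k=\lceil r/2\rceil$. Above the least bound, the minimum risk bounded function is a clipped polynomial. For bias at most $\epsilon$ on $[-\tau,\tau]$ in dimension one, the least bound is within 5 of an explicit ratio of series, for all $\tau>0$ and $0<\epsilon<1$. The same ratio governs the minimax contamination bias for the overall mean in a univariate model with standard normal errors and arbitrary random effects in a known interval. For a fixed interval and contamination level $\alpha\to0$, this bias is asymptotic to $2\alpha\sqrt{\log(1/\alpha)/\log\log(1/\alpha)}$, and Huber's estimator loses an unbounded factor for every choice of cutoff.

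*Key words and phrases:* Bounded influence, Elliptic function, Minimax bias, MRB function, Normal mixture.

## 1. Introduction

Clipping is the solution of two basic optimality problems in robust estimation, the minimax problem of Huber (1964) and the bounded influence problem of Hampel (see Hampel 1974; Hampel et al. 1986). Wei (2013) placed the second problem in a general framework. A class of functions is specified by a bound, a mean, and the means of the first derivatives. Its member with the least quadratic risk, the minimum risk bounded (MRB) function, is a generalized Huber function. Wei (2013, Section 5) remarked that conditions on higher derivatives can be handled in the same way.

That remark raises a question of existence. Each further derivative condition can make the mean of the function more nearly linear in the parameter, whereas the mean of a bounded function is bounded. How large must the bound be to allow a given degree of linearity?

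Let $Y$ be a normal vector in $R^p$ with mean $\theta$ and known nonsingular covariance $\Sigma$. Bounds, risks and biases are measured after multiplication by $\Sigma^{-1/2}$, so it is enough to take $\Sigma=I$. Let $Z$ be standard normal. For a bounded measurable $\phi:R^p\to R^p$, put
$$m_\phi(\theta)=E\,\phi(Z+\theta).$$
The Huber function is $h_c(y)=y\min(1,c/\|y\|)$.

**Definition 1.1.** For an integer $r\ge1$, the class $\mathcal F_r[C]$ consists of the functions with $\|\phi\|\le C$ and $m_\phi(\theta)=\theta+O(\|\theta\|^{r+1})$ as $\theta\to0$. Its MRB function minimizes the risk $E\|\phi(Z)\|^2$. The infimum of the $C$ for which the class is nonempty is denoted by $C_{r,p}$.

For a smooth function with bounded derivatives, the conditions say that $\phi(Z)$ has mean zero, its first derivative has mean $I$, and its derivatives of orders $2,\dots,r$ have mean zero. Thus $r=1$ is the case treated by Hampel and Wei. For general $r$, the one-step correction $\tilde\theta+\phi(Y-\tilde\theta)$ of a pilot value $\tilde\theta$ has bias $O(\|\tilde\theta-\theta\|^{r+1})$.

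**Definition 1.2.** For $\tau>0$ and $0<\epsilon<1$, $C_p(\tau,\epsilon)$ is the infimum of $\sup_y\|\phi(y)\|$ over the functions satisfying
$$\|m_\phi(\theta)-\theta\|\le\epsilon\quad\text{for all }\|\theta\|\le\tau .$$

In this article, $C_{r,p}$ and $C_1(\tau,\epsilon)$ are determined up to absolute additive constants over the whole range of their arguments.

The value $C_{1,p}=p/E\|Z\|$ is the classical least gross-error sensitivity. Higher order conditions on estimating functions, without a bound, were studied by Waterman and Lindsay (1996) and Mackey et al. (2018). Kamath et al. (2023) quantified the bias forced by differential privacy over moment classes. For the normal family they used analyticity to exclude exact unbiasedness. Definition 1.2 asks for the quantitative form of that obstruction for bounded functions.

Under contamination of level $\alpha$, the trimmed mean attains the order $\alpha\sqrt{\log(1/\alpha)}$ that is optimal for sub-Gaussian distributions (see Lugosi and Mendelson 2021). For normal mixtures with bounded mixing distributions, the closest work is that of Jung and Gao (2026). They compared Hellinger and total variation distances by truncating Hermite expansions and applying restricted-range inequalities. Weighted polynomials were used in a similar way by Batenkov et al. (2018) for extrapolation. Weighted polynomials also serve here for $C_{r,p}$. For $C_p(\tau,\epsilon)$ they are replaced by a construction with an elliptic function, which stays sharp for every relation between $\tau$ and $\epsilon$.

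The least bounds are given in Section 2 and applied in Section 3. Section 4 contains numerical values, and Section 5 a discussion. The proofs are collected in Section 6.

## 2. Least Bounds

### 2.1. Higher order MRB functions

**Theorem 2.1.** *Let $p,r\ge1$, $k=\lceil r/2\rceil$, and $b=\sqrt k+\sqrt{p+k}$.*

*(a) $b-3\le C_{r,p}\le b+0.4$.*

*(b) If $C>C_{r,p}$, the MRB function in $\mathcal F_r[C]$ exists, is unique almost everywhere, and has the form*
$$\hat\phi(y)=h_C\big(y\,Q(\|y\|^2)\big),$$
*where $Q$ is a polynomial of degree less than $k$.*

*(c) If $C\ge b+0.4+t$ with $t\ge0$, the risk of $\hat\phi$ lies between $p$ and $p+4e^{-t^2/2}$.*

In a fixed dimension, a large bound $C$ therefore allows about $C^2/2$ orders. In a high dimension, $o(p)$ orders can be imposed with a bound asymptotic to the classical value $\sqrt p$. Since the unbounded score $\phi(y)=y$ has risk $p$, part (c) shows that little efficiency is lost once the bound is a few units above the threshold.

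### 2.2. Uniformly small bias

Hereafter, $\sum_j$ without limits runs over $j=1,3,5,\dots$. For $\omega>0$, let
$$T(\omega)=\sum_j\frac1{\sinh^2j\omega},\qquad D(\omega)=\sum_j\frac1{1+\cosh j\omega},\qquad J(\omega)=\frac14\sum_j\frac{2j\omega\coth j\omega-1}{\sinh^2j\omega}.$$

**Lemma 2.1.** *The function $J/T^2$ increases strictly from $0$ to $\infty$.*

Write $L=\log(1/\epsilon)$ and define
$$\Lambda(\tau,\epsilon)=\tau\left[1+\frac{D(\omega)}{T(\omega)}\right],\qquad\text{where }\omega\text{ solves }\ \frac{J(\omega)}{T(\omega)^2}=\frac{L}{\tau^2}.\tag{2.1}$$
Also let $\gamma(t)=\int_t^\infty e^{-x^2/2}dx$. Note that $\gamma(1)<0.4$.

**Theorem 2.2.** *Let $\tau>0$, $0<\epsilon<1$, and $\Lambda=\Lambda(\tau,\epsilon)$.*

*(a) $\Lambda-5\le C_1(\tau,\epsilon)\le\Lambda+1.4$.*

*(b) For $p=1$ and every $t\ge0$, there is an odd function $\phi$ with*
$$\sup_y|\phi(y)-h_{\Lambda+t}(y)|\le\gamma(t),\qquad \sup_{|\theta|\le\tau}|m_\phi(\theta)-\theta|\le\gamma(t)\,\epsilon .$$

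*(c) For every $p$, $\ \Lambda-5\le C_p(\tau,\epsilon)\le\Lambda+6\sqrt{p\log(2+\Lambda)}$.*

The function in (b) is given by an explicit integral in Section 6.3. When $\tau^2$ and $L$ are comparable, the full series in (2.1) determine the leading constant. At the two extremes they simplify.

**Corollary 2.1.** *Let $\epsilon\to0$.*

*(a) If $\tau$ and $p$ are fixed, then $C_p(\tau,\epsilon)\sim2\sqrt{L/\log L}$.*

*(b) If $L/\tau^2\to0$, then $C_1(\tau,\epsilon)-\tau\sim(2/\pi)\sqrt{2L}$.*

Downweighting alone cannot attain (a). Let $p=1$, and let $\phi$ be odd with $\phi(y)\le\min(y,C)$ for $y>0$. The density of $Z+\tau$ is larger at $y$ than at $-y$ for $y>0$, so
$$\tau-m_\phi(\tau)\ge\tau-m_{h_C}(\tau)=\int_{C-\tau}^{C+\tau}P(Z>x)\,dx\ge\tau P(Z>C).$$
For fixed $\tau$, such a function needs $C\ge(1+o(1))\sqrt{2L}$.

## 3. Applications

Let $f$ and $f_p$ be the standard normal densities on $R$ and $R^p$, and let $\mu(G)$ be the mean of a distribution $G$.

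### 3.1. Robust estimation with random effects

Suppose that each clean observation is the sum of a random effect and an independent standard normal error. The effects have an unknown distribution $G$ on $[-\tau,\tau]$, not necessarily symmetric. The observations are independent with distribution
$$F=(1-\alpha)\,G*f+\alpha H,\tag{3.1}$$
where $H$ is arbitrary and $\tau$ and $\alpha$ are known. The minimax bias is
$$B(\tau,\alpha)=\inf_{\hat\mu}\sup_{G,H}|\hat\mu(F)-\mu(G)|,$$
where the infimum is over all functionals.

**Theorem 3.1.** *Let $\tau>0$, $0<\alpha<1/2$, $\epsilon=\alpha/(1-\alpha)$, and $\Lambda=\Lambda(\tau,\epsilon)$.*

*(a) $\epsilon(\Lambda-5)\le B(\tau,\alpha)\le\epsilon(\Lambda+2)$. For every sample size $n$, the minimax expected absolute error lies between $\epsilon(\Lambda-5)$ and $(\epsilon+2n^{-1/2})(\Lambda+2)$.*

*(b) If $\tau$ is fixed and $\alpha\to0$, then*
$$B(\tau,\alpha)\sim2\alpha\sqrt{\frac{\log(1/\alpha)}{\log\log(1/\alpha)}}.$$

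*(c) In the same limit, Huber's functional, the solution of $\int h_c(y-\hat\mu)\,dF(y)=0$, has maximal bias at least $(1+o(1))\,\alpha\sqrt{2\log(1/\alpha)}$ for every choice of $c=c(\alpha)>0$.*

The upper bounds in (a) are attained by $\sum_{i=1}^n\phi(Y_i)/[n(1-\alpha)]$, with $\phi$ from Theorem 2.2 (b).

### 3.2. Means of normal mixtures

The following inequality does not depend on the dimension.

**Corollary 3.1.** *Let $G_1$ and $G_2$ be distributions on $\{\|\theta\|\le\tau\}\subset R^p$. If the total variation distance between $G_1*f_p$ and $G_2*f_p$ is at most $\epsilon\in(0,1)$, then*
$$\|\mu(G_1)-\mu(G_2)\|\le2\epsilon\,[\Lambda(\tau,\epsilon)+2].$$
*For all $p$, $\tau$ and $\epsilon$, some such pair has $\|\mu(G_1)-\mu(G_2)\|\ge2\epsilon\,[\Lambda(\tau,\epsilon)-5]$.*

For fixed $\tau$ and $p$, passing through the Hellinger inequality of Jung and Gao (2026, Corollary 2.4) would give only $\epsilon^{1-O(1/\log L)}$ for this difference.

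## 4. Numerical Values

The series converge geometrically. Table 1 gives rounded values of (2.1). Its last row compares the margin $\Lambda-\tau$ with the usual normal tail allowance $\sqrt{2L}$.

Table 1. Values of the function $\Lambda$.

| $\omega$ | 0.5 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $L/\tau^2$ | 0.0797 | 0.570 | 10.36 | 126.2 | 1304 |
| $\Lambda/\tau$ | 1.254 | 1.680 | 3.827 | 10.09 | 27.32 |
| $(\Lambda-\tau)/\sqrt{2L}$ | 0.637 | 0.636 | 0.621 | 0.572 | 0.515 |

## 5. Discussions

The higher order MRB functions keep the generalized Huber form, but they exist only above a threshold that grows like the square root of the order. When the bias must be small on a whole interval, a small correction of the Huber function attains the least bound up to a constant. In model (3.1), averaging this function is asymptotically minimax for bias among all estimators whenever $\Lambda\to\infty$.

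The additive constants have not been optimized. The theorems are informative when $b$ or $\Lambda$ is large, and no practical gain at moderate contamination levels is claimed. Theorem 2.2 (c) does not give the leading constant when $p$ is comparable with $\Lambda^2$. Unknown scale and non-normal families are not treated.

## 6. Proofs

The total variation norm of a measure $\nu$ is denoted by $\|\nu\|$ and its reflection in the origin by $\check\nu$. The Gaussian concentration inequality $P(\|Z\|>\sqrt p+x)\le e^{-x^2/2}$, $x\ge0$, is used without further mention.

### 6.1. Theorem 2.1

The following lemma is a restricted-range inequality of Mhaskar–Rakhmanov–Saff type (see Saff and Totik 1997). A proof is included because constants independent of $p$ and $k$ are needed.

**Lemma 6.1.** *Let $g(x)=Q(x^2)x^pe^{-x^2/2}$ with $\deg Q<k$. For $x>b$,*
$$(x-b)|g(x)|\le\frac1\pi e^{-(x-b)^2/2}\int_0^\infty|g(y)|\,dy .$$

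#### 6.1.1. Proof of Lemma 6.1

Put $b_0=\sqrt{p+k}-\sqrt k$. Off the segment $[b_0^2,b^2]$, let $\rho(z)=\sqrt{(z-b_0^2)(z-b^2)}$, with $\rho(z)\sim z$ at infinity. Then $\rho(0)=-p$ and $\rho(z)=z-p-2k+O(1/z)$. Hence $[\rho(z)-z+p]/(2z)$ is analytic off the segment and equals $-k/z+O(z^{-2})$ at infinity. Since $k$ is an integer,
$$W(z)=b^pe^{-b^2/2}\exp\int_{b^2}^z\frac{\rho(s)-s+p}{2s}\,ds$$
is single-valued off the segment and is $O(|z|^{-k})$.

On both sides of the segment $\rho$ is imaginary, so $|W(y^2)|=y^pe^{-y^2/2}$ for $b_0\le y\le b$. For $y>b$, $\rho(y^2)/y\ge(y^2-b^2)/y\ge y-b$. Therefore
$$W(x^2)\ge x^pe^{-x^2/2}e^{(x-b)^2/2},\qquad x>b.$$
The function $QW$ vanishes at infinity. Cauchy's formula around the segment gives
$$|g(x)|e^{(x-b)^2/2}\le\frac1\pi\int_{b_0}^b\frac{2y\,|g(y)|}{x^2-y^2}\,dy\le\frac1{\pi(x-b)}\int_{b_0}^b|g(y)|\,dy .\qquad\square$$

#### 6.1.2. Proof of Theorem 2.1

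Expand $m_\phi(\theta)-\theta=E[(\phi(Z)-Z)e^{\langle\theta,Z\rangle-\|\theta\|^2/2}]$ in powers of $\theta$. The coefficients are Hermite moments, so the order condition is equivalent to
$$E\langle\phi(Z)-Z,\Pi(Z)\rangle=0\quad\text{for all polynomial maps }\Pi\text{ of degree at most }r.\tag{6.1}$$
The average of $\langle y,\Pi(y)\rangle$ over the sphere $\|y\|=x$ has the form $x^2Q(x^2)$ with $\deg Q<k$. Thus, for $\phi(y)=\psi(\|y\|)y/\|y\|$, it suffices to test (6.1) on the maps $yQ(\|y\|^2)$. The condition then reads
$$\int_0^\infty[\psi(x)-x]\,g(x)\,dx=0\quad\text{for all }g\text{ in Lemma 6.1}.\tag{6.2}$$
Write $R=\|Z\|$.

*Upper bound and risk.* For $t\ge0$, Lemma 6.1 gives
$$\left|\int_0^\infty(x-b-t)_+\,g(x)\,dx\right|\le\frac{\gamma(t)}\pi\int_0^\infty|g(x)|\,dx.$$
By the Hahn–Banach theorem, there is a function $\psi_1$ with $|\psi_1|\le\gamma(t)/\pi<0.4e^{-t^2/2}$ such that $\int\psi_1g=\int(x-b-t)_+g$ for all these $g$. Then $\psi(x)=\min(x,b+t)+\psi_1(x)$ satisfies (6.2). Taking $t=0$ gives $C_{r,p}<b+0.4$.

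By (6.1), every member of the class has risk $p+E\|\phi(Z)-Z\|^2$. For the function just constructed, $\|\phi(Z)-Z\|\le(R-b-t)_++0.4e^{-t^2/2}$, and
$$E(R-b-t)_+^2\le\int_0^\infty2xe^{-(t+x)^2/2}dx\le2e^{-t^2/2}.$$
Since $(\sqrt2+0.4)^2<4$, part (c) follows once (b) is proved.

*Lower bound.* Let $\phi\in\mathcal F_r[C]$ and $l=\lfloor(k-1)/2\rfloor$. Let $q=q(R^2)$ be a polynomial in $R^2$ of degree at most $l$. Equation (6.1) with $\Pi(y)=y\,q(\|y\|^2)^2$ gives $E(R^2q^2)\le C\,E(Rq^2)$. By the Cauchy–Schwarz inequality,
$$E(R^2q^2)\le C^2E(q^2).\tag{6.3}$$

Let $q_i$ and $\tilde q_i$ be the polynomials in $R^2$, with positive leading coefficients, that are orthonormal for $E(\cdot)$ and $E(R^2\,\cdot)$, respectively. The Laguerre identity $L_i^{(a)}=L_i^{(a+1)}-L_{i-1}^{(a+1)}$ and the squared norms $\Gamma(i+a+1)/i!$ (Szegő 1975, Section 5.1), with $a=p/2-1$, give
$$q_i=\sqrt{p+2i}\,\tilde q_i+\sqrt{2i}\,\tilde q_{i-1}.$$
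Take $n=\lceil\sqrt k/2\rceil\le l+1$. Let $q$ and $\tilde q$ be the sums of $q_i$ and $\tilde q_i$ over $l-n<i\le l$. By (6.3) and the Cauchy–Schwarz inequality,
$$Cn\ge E(R^2q\tilde q)=\sum_{i=l-n+1}^l\sqrt{p+2i}+\sum_{i=l-n+2}^l\sqrt{2i}.$$
The terms of index $i$ fall short of $\sqrt{p+k}$ and $\sqrt k$, respectively, by at most $(k-2i)/\sqrt k\le2(l-i+1)/\sqrt k$. These deficits add up to at most $2n^2/\sqrt k$. Hence
$$C\ge b-\frac{\sqrt k}n-\frac{2n}{\sqrt k}\ge b-3,$$
because $1/2\le n/\sqrt k\le1$.

*The MRB function.* The convex function $\chi(v)=\sup_{\|x\|\le C}(\langle x,v\rangle-\|x\|^2/2)$ has gradient $h_C(v)$ and satisfies $\chi(v)\ge C\|v\|-C^2/2$. By (6.1), $E\langle Z,\Pi(Z)\rangle\le C_{r,p}E\|\Pi(Z)\|$. Thus, for $C>C_{r,p}$,
$$E\chi(\Pi(Z))-E\langle Z,\Pi(Z)\rangle$$
is coercive on the finite-dimensional space of maps $\Pi(y)=yQ(\|y\|^2)$ with $\deg Q<k$. At a minimizer $\hat\Pi$, the first order conditions say that $h_C(\hat\Pi)$ satisfies (6.2).

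The last step is Hampel's argument, as used by Wei (2013). For every $\phi\in\mathcal F_r[C]$,
$$E\|\phi\|^2=E\|\phi-\hat\Pi\|^2+2E\langle Z,\hat\Pi\rangle-E\|\hat\Pi\|^2 .$$
Only the first term on the right depends on $\phi$, and $h_C(\hat\Pi)$ is its unique pointwise minimizer. $\square$

### 6.2. Proof of Lemma 2.1

As $\omega\to0$, dominated convergence for $T$ and $J$ and a Riemann sum for $D$ give
$$\omega^2T\to\pi^2/8,\qquad\omega^2J\to\pi^2/32,\qquad\omega D\to1/2.\tag{6.4}$$
As $\omega\to\infty$, the first terms dominate:
$$T\sim4e^{-2\omega},\qquad J\sim2\omega e^{-2\omega},\qquad D\sim2e^{-\omega}.\tag{6.5}$$
This gives the two limits of $J/T^2$.

For monotonicity, let $g_j$ be the term of index $j$ in $J$, and let $n_j=j\tanh\omega/\tanh j\omega$. Since $x\coth x$ increases and $x\coth x-x$ decreases,
$$0\le n_j-1\le(j-1)\tanh\omega,\qquad-T'\ge2T\coth\omega,\qquad-J'\le2\coth\omega\sum_jn_jg_j.$$
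It is therefore enough to show that $\sum_j(n_j-2)g_j<0$.

The term with $j=1$ is $-g_1$. For $j=2i+1\ge3$,
$$\frac{g_j}{g_1}\le(2n_j-1)\frac{\sinh^2\omega}{\sinh^2j\omega},\qquad\frac{\sinh j\omega}{\sinh\omega}\ge\sum_{s=0}^ie^{2s\omega}>ie^{i\omega}.$$
The first inequality uses $\omega\coth\omega\ge1$, and the second uses the arithmetic-geometric mean inequality. Also $(n_j-2)(2n_j-1)\le2(n_j-1)^2$. With $y=e^{2\omega}$, the terms with $j\ge3$ add up to less than
$$8g_1\tanh^2\omega\sum_{i\ge1}e^{-2i\omega}=g_1\frac{8(y-1)}{(y+1)^2}\le g_1.\qquad\square$$

### 6.3. Theorem 2.2

Let $\omega$ be as in (2.1) and put $a=\tau/T(\omega)$. Then
$$L=a^2J(\omega),\qquad\Lambda=a\sum_j\frac{\cosh j\omega}{\sinh^2j\omega}.$$
On the strip $0\le\operatorname{Im}w<\omega$, define
$$\eta(w)=a\sum_j\frac{\sin jw}{\sinh j\omega},\qquad\xi(w)=a\sum_j\frac{\cosh j\omega\,\cos jw}{\sinh^2j\omega},$$
$$\zeta(w)=\xi(w)+i\eta(w)=a\sum_j\frac{\cos j(w-i\omega)}{\sinh^2j\omega}.$$
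The last series is analytic near the closed strip. From $\sin j(s+i\omega)=e^{-j\omega}\sin js+ie^{-ijs}\sinh j\omega$, one obtains
$$\eta(s+i\omega)=\frac a{2\sin s}+a\sum_j\frac{e^{-j\omega}\sin js}{\sinh j\omega}.\tag{6.6}$$
This continues $\eta$ across the upper edge, with simple poles at the points $i\omega+\pi\mathbb Z$. Since $\zeta'$ vanishes at these points,
$$A(w)=\int_0^w\eta(z)\zeta'(z)\,dz$$
is analytic near the closed strip. Put $u=\operatorname{Im}A$ and $\Psi=-\eta^2/2-iA$.

Both bounds come from the Poisson formula for the strip. If $\Phi$ is bounded and analytic in the open strip and continuous up to the boundary outside a discrete set, then for $0<v<\omega$,
$$\Phi(iv)=\int_R\Phi(s)K_v(s)\,ds+\int_R\Phi(s+i\omega)K_{\omega-v}(s)\,ds,\tag{6.7}$$
where
$$K_v(s)=\frac{\sin(\pi v/\omega)}{2\omega[\cosh(\pi s/\omega)-\cos(\pi v/\omega)]}>0,\qquad\int_RK_v(s)\,ds=1-\frac v\omega.$$
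The use of an exponential multiplier to suppress one part of the boundary goes back to Carleman (see Aizenberg 1993). The superposition of complex Gaussians in Lemma 6.4 is borrowed from the theory of coherent states (see Folland 1989).

Three lemmas are required. The first lists the properties of the functions above.

**Lemma 6.2.** *(a) On the real axis, $\xi$ and $\eta$ are real, $|\xi|\le\Lambda$, $u=\eta^2/2$, and $\operatorname{Re}\Psi=0$.*

*(b) The function $u$ has period $\pi$. On the upper edge, $\zeta$ is real, $|\zeta|\le\tau$, $\eta$ is real away from its poles, and $u=-L$.*

*(c) As $v$ increases from $0$ to $\omega$, $\xi(iv)$ increases from $\Lambda$ to $\infty$ and $\zeta(iv)$ decreases from $\Lambda$ to $\tau$. Moreover, $A(iv)=iu(iv)$, $\Psi(iv)$ is real, and*
$$u(iv)\le-\tfrac12[\Lambda-\zeta(iv)]^2,\qquad\Psi(iv)\ge\tfrac12[\xi(iv)-\Lambda]^2 .$$

The second lemma reproduces the likelihood of an observation beyond $\Lambda$ from observations in $[-\Lambda,\Lambda]$.

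**Lemma 6.3.** *For each $x>\Lambda$, there are a signed measure $\sigma_x$ on $[-\Lambda,\Lambda]$ and a positive measure $\lambda_x$ on $[-\tau,\tau]$, measurable in $x$ and with norms at most $e^{-(x-\Lambda)^2/2}$, such that*
$$|f(x-\theta)-(\sigma_x*f)(\theta)|\le\epsilon\,(\lambda_x*f)(\theta),\qquad|\theta|\le\tau .$$

The third lemma gives a probability density that is a signed mixture over $[-\tau,\tau]$ and yet has mean at least $\Lambda-5$.

**Lemma 6.4.** *There is a signed measure $\nu$ on $[-\tau,\tau]$ such that $\nu*f$ is a probability density, $\epsilon\|\nu\|\le1$, and*
$$\int\theta\,d\nu(\theta)\ge\Lambda-5+\epsilon\|\nu\| .$$

#### 6.3.1. Proof of Lemma 6.2

On the real axis, $\operatorname{Im}(\eta\zeta')=\eta\eta'$, and (a) follows from the series.

The function $\eta\zeta'$ has period $\pi$, and $u(\pi)=u(0)=0$. Hence $u$ has period $\pi$. The assertions about $\zeta$ and $\eta$ in (b) follow from the series for $\zeta$ and from (6.6). They show that $\eta\zeta'$ is real on the upper edge, so $u$ is constant there.

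To find the constant, let $\bar u(v)$ be the average of $u(s+iv)$ over a period. Then $\bar u(0)=a^2T/4$. The derivative $\bar u'(v)$ is the real part of the average of $\eta\zeta'$, which does not depend on $v$ by Cauchy's theorem. Evaluating it at $v=0$ gives
$$\bar u'(v)=-\frac{a^2}2\sum_j\frac{j\cosh j\omega}{\sinh^3j\omega}.$$
Thus $\bar u(\omega)=-a^2J=-L$.

The monotonicity and the limits in (c) are read from the series. Write $\eta(iv)=iy(v)$. Then $y(v)=\xi(iv)-\zeta(iv)$, which is at least $\xi(iv)-\Lambda$ and at least $\Lambda-\zeta(iv)$. Since $\Psi'=-i\eta\xi'$,
$$A(iv)=i\int_0^vy(s)\,d\zeta(is),\qquad\Psi(iv)=\int_0^vy(s)\,d\xi(is).$$
The two inequalities follow. $\square$

#### 6.3.2. Proof of Lemma 6.3

For $|\theta|\le\tau$, let
$$V=-\tfrac12(\xi-\theta)^2+\Psi=-\tfrac12(\zeta-\theta)^2+i\eta(\zeta-\theta)-iA .$$
Its real part has period $2\pi$. By Lemma 6.2 (b), $\operatorname{Re}V=-(\zeta-\theta)^2/2-L$ on the upper edge away from the poles.

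For small $s$ with $\operatorname{Im}s\le0$, equation (6.6) gives
$$\operatorname{Re}V(i\omega+s)=-(\tau-\theta)\operatorname{Im}\frac a{2s}+O(1),$$
$$\operatorname{Re}V(i\omega+\pi+s)=-(\tau+\theta)\operatorname{Im}\frac a{2s}+O(1).$$
Here $\operatorname{Im}(1/s)\ge0$, so $e^V$ is bounded in the strip.

Choose $v$ with $\xi(iv)=x$. Let $\sigma_x$ be the image of
$$e^{-\Psi(iv)}\operatorname{Re}\big(e^{\Psi(s)}\big)K_v(s)\,ds$$
under $s\mapsto\xi(s)$. Let $\lambda_x$ be the image of $e^{-\Psi(iv)}K_{\omega-v}(s)\,ds$ under $s\mapsto\zeta(s+i\omega)$. Their supports and norms are as stated by Lemma 6.2. Apply (6.7) to $e^V$, multiply by $(2\pi)^{-1/2}e^{-\Psi(iv)}$, and take real parts. The left side becomes $f(x-\theta)$ and the first integral becomes $(\sigma_x*f)(\theta)$. The second integral is at most $\epsilon(\lambda_x*f)(\theta)$ in absolute value. $\square$

#### 6.3.3. Proof of Lemma 6.4

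If $\Lambda-\tau\le4$, take the unit mass at $\tau$. Otherwise choose $v$ with $\zeta(iv)=\Lambda-4$, and put $\beta=e^{u(iv)/2}$. By Lemma 6.2 (c), $\beta\le e^{-4}$.

For real $x$ and complex $z$, let $e_z(x)=(2\pi)^{-1/4}e^{-(x-z)^2/4}$, and put
$$\Phi_x(w)=e^{iA(w)/2}e_{\zeta(w)}(x).$$
This function is bounded and analytic in the strip. Since $|e_z|=e^{(\operatorname{Im}z)^2/4}e_{\operatorname{Re}z}$, Lemma 6.2 gives, for real $s$,
$$|\Phi_x(s)|=e_{\xi(s)}(x),\qquad|e^{iA(s+i\omega)/2}|=\epsilon^{-1/2},\qquad\beta\,\Phi_x(iv)=e_{\Lambda-4}(x).$$
Let $g_0(x)=\int\Phi_x(s)K_v(s)\,ds$. By (6.7),
$$g(x):=\beta\int\Phi_x(s+i\omega)K_{\omega-v}(s)\,ds=e_{\Lambda-4}(x)-\beta g_0(x).\tag{6.8}$$

The first expression in (6.8) is a mixture of the $e_z$, $z\in[-\tau,\tau]$, by a complex measure of norm at most $\beta\epsilon^{-1/2}$. For real $z$ and $z'$,
$$e_z(x)e_{z'}(x)=e^{-(z-z')^2/8}f\Big(x-\frac{z+z'}2\Big).$$
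Expanding $g\bar g$ and taking real parts gives $|g|^2=\nu_0*f$, where $\nu_0$ is a signed measure on $[-\tau,\tau]$ with $\|\nu_0\|\le\beta^2/\epsilon$.

The second expression in (6.8) locates the mass of $|g|^2$. By the Cauchy–Schwarz inequality,
$$|g_0|^2\le\int e_{\xi(s)}^2K_v(s)\,ds.$$
Hence $\|g_0\|_2\le1$ and $\|g\|_2\ge1-\beta$. Define a seminorm by $N(q)^2=\int(\Lambda-x)_+|q(x)|^2dx$. For real $z\le\Lambda$,
$$N(e_z)^2=E(\Lambda-z-Z)_+\le\Lambda-z+0.4.$$
The function $\Lambda-\zeta$ is positive on the upper edge, so the real part of (6.7) for this function gives
$$\int[\Lambda-\xi(s)]K_v(s)\,ds\le\Lambda-\zeta(iv)=4 .$$
Thus $N(g_0)^2\le4.4$, and $N(g)^2\le4.4(1+\beta)^2$.

Put $\nu=\nu_0/\|g\|_2^2$. Then $\nu*f$ is a probability density with mean $\int\theta\,d\nu$, and
$$\Lambda-\int\theta\,d\nu\le4.4\Big(\frac{1+\beta}{1-\beta}\Big)^2<4.8,\qquad\epsilon\|\nu\|\le\frac{\beta^2}{(1-\beta)^2}<0.001.\qquad\square$$

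#### 6.3.4. Proof of Theorem 2.2

*Lower bounds.* Let $p=1$, and let $\phi$ satisfy the condition in Definition 1.2. With $\nu$ from Lemma 6.4,
$$\sup\phi\ge\int\phi(y)(\nu*f)(y)\,dy=\int m_\phi\,d\nu\ge\int\theta\,d\nu-\epsilon\|\nu\|\ge\Lambda-5 .$$
For general $p$, apply this to $y\mapsto E\phi_1(y,Z_2,\dots,Z_p)$.

*Part (b) and the upper bound in (a).* Let $c=\Lambda+t$, $\sigma=\int_c^\infty\sigma_x\,dx$, and $\lambda=\int_c^\infty\lambda_x\,dx$. Both measures have norm at most $\gamma(t)$. Define
$$\phi(y)=h_c(y)+\frac12\int\operatorname{sign}(y-z)\,d(\sigma+\check\sigma)(z).$$
This function is odd and differs from $h_c$ by at most $\gamma(t)$. Differentiation gives
$$m_\phi'(\theta)-1=(\sigma*f)(\theta)+(\sigma*f)(-\theta)-\int_c^\infty[f(x-\theta)+f(x+\theta)]\,dx .$$
For $|\theta|\le\tau$, Lemma 6.3 bounds the absolute value by $\epsilon[(\lambda*f)(\theta)+(\lambda*f)(-\theta)]$. Since $m_\phi(0)=0$,
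$$|m_\phi(\theta)-\theta|\le\epsilon\int_{-\tau}^\tau(\lambda*f)(s)\,ds\le\gamma(t)\,\epsilon .$$
The choice $t=1$ completes (a).

*The upper bound in (c).* Let $\ell=\log(2+\Lambda)$, $t=\sqrt p+\sqrt{3p\ell}$, and $c=\Lambda+t$. For a unit vector $e$, the density $f_p(xe-\theta)$ is $f(x-\langle e,\theta\rangle)$ times a factor that is free of $x$ and at most $(2\pi)^{-(p-1)/2}$. Thus, for $\|\theta\|\le\tau$ and $x>\Lambda$, Lemma 6.3 gives
$$\Big|f_p(xe-\theta)-\int f_p(ze-\theta)\,d\sigma_x(z)\Big|\le\epsilon(2\pi)^{-p/2}e^{-(x-\Lambda)^2/2}.$$
Insert this into
$$\theta-m_{h_c}(\theta)=\int_{S^{p-1}}\int_c^\infty(x-c)\,e\,f_p(xe-\theta)\,x^{p-1}dx\,de .$$
The result is an $R^p$-valued measure $M$ with $\|M\|\le(2\pi)^{p/2}\kappa$ and
$$\|\theta-[(h_c+M)*f_p](\theta)\|\le\epsilon\kappa\qquad\text{for }\|\theta\|\le\tau,$$
where
$$\kappa=(2\pi)^{-p/2}|S^{p-1}|\int_c^\infty(x-c)x^{p-1}e^{-(x-\Lambda)^2/2}dx .$$
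On the range of integration $x\le(1+\Lambda)(x-\Lambda)$. Therefore
$$\kappa\le(1+\Lambda)^{p-1}E(\|Z\|-t)_+\le(1+\Lambda)^{p-1}\gamma(\sqrt{3p\ell})\le(2+\Lambda)^{-p/2-1}.$$

It remains to smooth $M$. Let $\delta^2=1/(2+\Lambda)$ and $\rho=\sqrt{1-\delta^2}$, so that
$$\rho^{-1}\le1+\frac1{2(1+\Lambda)}\le\frac32.$$
Let $\phi_0$ be the convolution of $h_c+M$ with the $N(0,\delta^2I)$ density, and put $\phi(y)=\phi_0(\rho y)/\rho$. Then $m_\phi(\theta)=[(h_c+M)*f_p](\rho\theta)/\rho$, so the bias on the ball is at most $\epsilon\kappa/\rho\le\epsilon$. Finally, $\delta^{-p}\kappa\le1/2$ and $\ell\ge\log2$ give
$$\|\phi\|\le\frac{c+\delta^{-p}\kappa}\rho\le\Lambda+\frac12+\frac32\Big(t+\frac12\Big)\le\Lambda+6\sqrt{p\ell}.\qquad\square$$

### 6.4. Proof of Corollary 2.1

By (2.1), $\Lambda^2/L=(T+D)^2/J$ and $(\Lambda-\tau)^2/L=D^2/J$. In case (a), $\omega\to\infty$, and (6.5) gives $2\omega\sim\log L$ and $\Lambda^2/L\sim2/\omega$. In case (b), $\omega\to0$, and (6.4) gives $D^2/J\to8/\pi^2$. In both cases the additive errors in Theorem 2.2 are negligible. $\square$

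### 6.5. Proof of Theorem 3.1

*Parts (a) and (b).* Take $\phi$ from Theorem 2.2 (b) with $t=1$. Under (3.1),
$$\frac1{1-\alpha}\int\phi\,dF=\int m_\phi\,dG+\epsilon\int\phi\,dH .$$
This differs from $\mu(G)$ by at most $0.4\epsilon+\epsilon(\Lambda+1.4)$. Its sample version has standard deviation at most $2(\Lambda+1.4)/\sqrt n$. Both upper bounds follow.

For the lower bounds, take $\nu$ from Lemma 6.4. The measure $\epsilon(\nu-\check\nu)$ has total mass zero and norm at most 2. Adding the same mass at the origin to its positive and negative parts gives distributions $G_1,G_2$ on $[-\tau,\tau]$ with
$$G_1-G_2=\epsilon(\nu-\check\nu),\qquad\mu(G_1)-\mu(G_2)\ge2\epsilon(\Lambda-5).\tag{6.9}$$
Since $\nu*f$ and $\check\nu*f$ are probability densities,
$$(1-\alpha)G_1*f+\alpha\,\check\nu*f=(1-\alpha)G_2*f+\alpha\,\nu*f$$
gives two representations (3.1) of the same distribution. Any functional or estimator errs by at least $\epsilon(\Lambda-5)$, in expectation, under one of them. This is the usual two-point argument (see Huber 1964; Donoho and Liu 1988). Part (b) follows from $\Lambda\sim2\sqrt{L/\log L}$.

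*Part (c).* Write $m=m_{h_c}$. This function is odd, and $0<m'\le\min(1,c)$.

First let $G$ be the unit mass at $0$, and let $H$ be a unit mass far to the right. The estimating equation becomes $m(\hat\mu)=\epsilon c$, so the bias is at least $\epsilon c$.

Next let $G$ put mass $1/3$ at $\tau$ and mass $2/3$ at $-\tau/2$, and let $H=G*f$. Then $\mu(G)=0$. For $0\le\theta\le\tau$,
$$-m''(\theta)=2f(c)e^{-\theta^2/2}\sinh c\theta\ge2c\theta f(c)e^{-\tau^2/2}.$$
Hence
$$-\int m\,dG=-\frac13\int_0^{\tau/2}\!\!\int_0^{\tau/2}m''(x+y)\,dx\,dy\ge\frac{c\,\tau^3e^{-\tau^2/2}f(c)}{12}.$$
Since $\int m(\theta-\hat\mu)\,dG(\theta)=0$ and $m'\le c$, the bias is at least $\tau^3e^{-\tau^2/2}f(c)/12$.

Fix $0<s<1$. If $c\ge s\sqrt{2L}$, the first bound is at least $s\epsilon\sqrt{2L}$. If $c<s\sqrt{2L}$, the second is at least a constant times $\epsilon^{s^2}$, which exceeds $\epsilon\sqrt{2L}$ for small $\epsilon$. Letting $s\to1$ completes the proof. $\square$

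### 6.6. Proof of Corollary 3.1

Project on the direction of $\mu(G_1)-\mu(G_2)$. This does not increase the total variation distance and reduces the claim to $p=1$. With $\phi$ as in Section 6.5,
$$|\mu(G_1)-\mu(G_2)|\le0.8\epsilon+\Big|\int\phi\,(G_1*f-G_2*f)\,dy\Big|\le0.8\epsilon+2\epsilon(\Lambda+1.4).$$
For the last assertion, place the pair (6.9) on a coordinate axis. The two mixtures differ by $\epsilon$ times a difference of probability densities, so their total variation distance is at most $\epsilon$. $\square$
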